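\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{A Short Proof of the Utility-Privacy Pareto Relation in Efficiency Constrained Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In differentially private federated learning (DPFL), utility and privacy both depend on the noise level ($\sigma$), the number of communication rounds ($T$) and the sample ratio ($q$). For a bi-objective model of this dependence with bounded training time, Gu et al.\ describe the Pareto optimal solutions by the relation $k\sigma^2T=qK$, where $K$ is the number of clients and $k$ is a constant. We derive this relation from one quadratic identity, without solving any minimization problem. The identity shows that a solution is Pareto optimal exactly when no admissible number of rounds lies strictly between $T$ and $qK/(k\sigma^2)$. Hence the relation is always sufficient, and it is necessary when $T$ ranges over the positive reals. For integer rounds necessity fails, and the same proof gives the exact Pareto set. One further inequality handles a bounded noise level, which previously required a case analysis.
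\end{abstract}

\section{Introduction}

Federated learning \cite{mcmahan} lets several data owners train one model while their records stay with them. The updates they send can still reveal those records, so they are often clipped and perturbed to obtain differential privacy \cite{dwork,abadi}. More noise protects the clients but harms the model. More rounds improve the model but cost both privacy and time.

Gu et al.\ \cite{gu} model this conflict as the simultaneous minimization of utility loss and privacy leakage under a bound on the training time (Eq.~\eqref{eq:problem} below). Their main theorem \cite[Thm.~2]{gu} states that, for $\sigma\in[0,\infty)$ and $q\in(0,1]$, the Pareto optimal solutions are given by
\begin{equation}\label{eq:law}
k\sigma^2T=qK,
\end{equation}
with $T\in\{1,\dots,T_{\max}\}$. They use this relation to choose the noise level without a parameter search.

Their proof, the only earlier one we know, has four steps. It eliminates $T$ in favor of the utility loss $X$, minimizes the leakage for each $X$ by the inequality of arithmetic and geometric means, observes that the minimizers do not dominate one another, and substitutes back. The version with bounded noise \cite[Thm.~3]{gu} repeats these steps in three cases, two of which are further divided into five ranges of $X$ in total.

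We instead compare two solutions directly. The comparison also settles in what sense Eq.~\eqref{eq:law} describes the Pareto set. Every feasible solution of Eq.~\eqref{eq:law} is Pareto optimal. The converse is true for $T\in(0,\infty)$, which is the domain on which the argument of \cite{gu} operates. It is false for $T\in\{1,\dots,T_{\max}\}$, so there we prove the exact statement that replaces it. The contributions are as follows.
\begin{itemize}
\item We prove the main theorem of \cite{gu} by reading off the sign of one identity, Eq.~\eqref{eq:key}. No outside result is used.
\item The proof applies to any set of admissible rounds. For integer rounds it shows that the Pareto set is given by $k\sigma^2(T-1)\le qK\le k\sigma^2(T+1)$, with the second inequality waived at $T=T_{\max}$ (Thm.~\ref{thm:main}).
\item We obtain the three cases of \cite[Thm.~3]{gu} from a single criterion, which again gives the complete Pareto set (Thm.~\ref{thm:cap}).
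\end{itemize}

\begin{table}[htbp]
\caption{Notation}
\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$T$, $\sigma$, $q$ & rounds, noise level, sample ratio\\
$K$, $k$ & number of clients, positive model constant\\
$\mathcal T$ & set of admissible values of $T$\\
$T_{\max}$, $\sigma_{\max}$ & upper bounds on $T$ and $\sigma$\\
$f_1$, $f_2$ & utility loss, privacy leakage\\
$\tau$ & $qK/(k\sigma^2)$, equal to $+\infty$ if $\sigma=0$\\
$a$, $b$ & $1/T$ and $1/\tau$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Federated Learning with Differential Privacy}

The objectives in \cite{gu} come from the privacy accounting of Abadi et al.\ \cite{abadi} and from the analysis of clipped federated averaging by Zhang et al.\ \cite{zhang}. Other works fix a privacy budget and optimize a convergence bound over the number of rounds \cite{wei,hou}. Kang et al.\ \cite{kang} treat privacy, utility and cost as separate objectives and search for Pareto solutions numerically. The closest work to ours is \cite{gu}. The model, Eq.~\eqref{eq:law}, and the observation that $\sigma$ and $q$ enter only through $\sigma^2/q$ are all due to that paper.

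\subsection{Multi-objective Optimization}

\begin{definition}[Dominance and optimality, see \cite{kang}]\label{def:pareto}
A solution $x'$ \emph{dominates} $x$ if $f_1(x')\le f_1(x)$ and $f_2(x')\le f_2(x)$, with at least one inequality strict. A feasible solution is \emph{Pareto optimal} if no feasible solution dominates it. Such solutions form the \emph{Pareto set}, and their objective values form the \emph{Pareto front}.
\end{definition}

This standard notion is the one used in the proofs of \cite[Thms.~2 and~3]{gu}.\footnote{The definition printed in \cite{gu} asks an optimal solution to dominate all others. No solution of Eq.~\eqref{eq:problem} does so, since raising $\sigma$ lowers $f_2$.}

\subsection{Sums and Products}

The algebra we use is classical. Replacing two positive numbers $a,b$ by $c$ and $ab/c$, with $c$ strictly between them, keeps their product and lowers their sum. This is the smoothing step in a well-known proof of the inequality of the means. Dijkstra \cite{dijkstra} organizes it around the sign of $(c-a)(c-b)$, a suggestion he credits to An Thai Nguyen. Moreover, at fixed leakage the utility loss below has the form $1/T+pT$. This is the cost in the economic order quantity model, where testing an integer against its two neighbors is standard; see \cite{eoq} for the integer problem. What we add is the observation that the smoothing step characterizes dominated solutions in the model of \cite{gu}.

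\section{MOO in DPFL}

This section states the multi-objective optimization (MOO) problem of \cite[Sec.~IV-A]{gu}.

\subsection{Setting}

There are $K$ clients. In each of $T$ rounds, a fraction $q$ of them train locally, clip their updates, and add Gaussian noise of standard deviation $\sigma$. The server averages the results. A round takes time $c_t>0$ and the total time may not exceed $\bar\epsilon_e\ge c_t$. Thus at most $T_{\max}=\lfloor\bar\epsilon_e/c_t\rfloor$ rounds are allowed.

\subsection{Constrained Bi-Objective Optimization}

For a constant $k>0$, the problem is
\begin{equation}\label{eq:problem}
\begin{aligned}
&\min_{x=(T,\sigma,q)}\ \bigl(f_1(x),f_2(x)\bigr),\\
&\text{where } f_1(x)=\frac1T+\frac{k\sigma^2}{qK},\qquad f_2(x)=\frac{\sqrt{qT}}{\sigma},\\
&\text{subject to } T\in\mathcal T,\quad \sigma\in[0,\infty),\quad q\in(0,1].
\end{aligned}
\end{equation}
Up to constants, $f_1$ is a convergence bound and $f_2$ is a privacy bound. The theorems of \cite{gu} are stated for these two functions, which we take as given.

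The efficiency constraint corresponds to $\mathcal T=\{1,\dots,T_{\max}\}$. We allow any nonempty $\mathcal T\subseteq(0,\infty)$, since the proof is the same. At $\sigma=0$ we set $f_2=+\infty$. Such a solution cannot dominate one with $\sigma>0$, so this convention affects no other solution.

\section{Theoretical Analysis}

We first write the objectives as a sum and a product. We then determine the Pareto set, first with unconstrained $\sigma$ and $q$, and then with fixed $q$ and bounded $\sigma$.

\subsection{Simplified Formulation}

Let $\tau=qK/(k\sigma^2)\in(0,\infty]$, so that Eq.~\eqref{eq:law} reads $T=\tau$. Denote the two terms of $f_1$ by $a=1/T>0$ and $b=1/\tau\ge0$. Then
\begin{equation}\label{eq:ab}
f_1=a+b,\qquad f_2=\sqrt{\frac{k}{K\,ab}}.
\end{equation}
We use primes for the quantities of a second solution $x'$. By Eq.~\eqref{eq:ab}, $x'$ dominates $x$ exactly when
\begin{equation}\label{eq:dom}
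a'+b'\le a+b\quad\text{and}\quad a'b'\ge ab,
\end{equation}
with at least one inequality strict.

\subsection{Pareto Optimal Solutions}

\begin{theorem}[Unconstrained $\sigma$ and $q$]\label{thm:main}
A feasible solution of Eq.~\eqref{eq:problem} is Pareto optimal if and only if no element of $\mathcal T$ lies strictly between $T$ and $\tau$. In particular:
\begin{itemize}
\item[(i)] For any $\mathcal T$, including $\{1,\dots,T_{\max}\}$, every feasible solution with $k\sigma^2T=qK$ is Pareto optimal.
\item[(ii)] For $\mathcal T=(0,\infty)$ there are no other Pareto optimal solutions.
\item[(iii)] For $\mathcal T=\{1,\dots,T_{\max}\}$ the Pareto optimal solutions are exactly those with
\begin{equation}\label{eq:band}
k\sigma^2(T-1)\le qK\le k\sigma^2(T+1),
\end{equation}
where the second inequality is waived if $T=T_{\max}$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
For any two solutions $x$ and $x'$,
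\begin{equation}\label{eq:key}
(a'-a)(a'-b)=a'\,[\,a'+b'-a-b\,]+[\,ab-a'b'\,],
\end{equation}
because both sides equal $a'^2-a'(a+b)+ab$.

If $x'$ dominates $x$, the right side is negative by Eq.~\eqref{eq:dom}. So $a'$ lies strictly between $a$ and $b$, that is, $T'$ lies strictly between $T$ and $\tau$.

Conversely, let $T'\in\mathcal T$ lie strictly between $T$ and $\tau$, and take
\begin{equation}\label{eq:move}
x'=\bigl(T',\ \sigma\sqrt{T'/T},\ q\bigr).
\end{equation}
The left side of Eq.~\eqref{eq:key} is negative and the second bracket is zero. So the first bracket is negative, and $x'$ dominates $x$. This proves the criterion.

Nothing lies strictly between $T$ and $\tau$ if $T=\tau$, and some positive real does if $T\ne\tau$. This gives (i) and (ii). For (iii), the set $\{1,\dots,T_{\max}\}$ meets $(\tau,T)$ exactly when $\tau<T-1$, and it meets $(T,\tau)$ exactly when $T<T_{\max}$ and $T+1<\tau$. Excluding both possibilities gives Eq.~\eqref{eq:band}.
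\end{IEEEproof}

\begin{remark}
Part (i) alone needs only the identity. When $k\sigma^2T=qK$ we have $a=b$, so the left side of Eq.~\eqref{eq:key} is a square, whereas a dominating solution would make the right side negative. These solutions have $(f_1,f_2)=(2/T,\,T\sqrt{k/K})$. The Pareto front in (ii) is therefore the hyperbola $f_1f_2=2\sqrt{k/K}$ found in \cite{gu}.
\end{remark}

\begin{remark}\label{rem:converse}
For integer rounds, Eq.~\eqref{eq:law} never gives the whole Pareto set: by (iii), every feasible solution with $\tau=T+\frac12$ is also optimal. The proof in \cite{gu} lets the utility loss $X$ take any positive value. Its minimizer has $T=2/X$, which need not belong to $\{1,\dots,T_{\max}\}$. That argument therefore establishes (i) and (ii), and part (iii) supplies the correct converse under the efficiency constraint.
\end{remark}

We now turn to the setting of \cite[Thm.~3]{gu}, in which the sample ratio is prescribed and the noise level may be bounded.

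\begin{theorem}[Fixed $q$ and bounded $\sigma$]\label{thm:cap}
In Eq.~\eqref{eq:problem}, fix $q$ and add the constraint $\sigma\le\sigma_{\max}$, where $\sigma_{\max}\in(0,\infty]$. A feasible solution is Pareto optimal if and only if no $T'\in\mathcal T$ strictly between $T$ and $\tau$ satisfies
\begin{equation}\label{eq:cap}
\sigma^2T'\le\sigma_{\max}^2T.
\end{equation}
For $\mathcal T=\{1,\dots,T_{\max}\}$, this means that $\tau\ge T-1$ and that at least one of the following holds:
\begin{equation}\label{eq:three}
\tau\le T+1,\qquad T=T_{\max},\qquad \sigma^2(T+1)>\sigma_{\max}^2T.
\end{equation}
\end{theorem}

\begin{IEEEproof}
If a feasible $x'$ dominates $x$, then $T'$ lies strictly between $T$ and $\tau$ as before. Since $q'=q$, the inequality $a'b'\ge ab$ gives $\sigma^2T'\le\sigma'^2T\le\sigma_{\max}^2T$. Conversely, Eq.~\eqref{eq:cap} says that the dominating solution in Eq.~\eqref{eq:move} is feasible.

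Eq.~\eqref{eq:cap} holds for every $T'<T$, and if it holds for some $T'$ it holds for all smaller ones. For integer rounds it therefore suffices to test $T'=T-1$ and $T'=T+1$, which gives the last statement.
\end{IEEEproof}

\begin{remark}
Every solution listed in \cite[Thm.~3]{gu} belongs to one of three families:
\begin{itemize}
\item $\tau=T$ (Case-I, and the second line of Case-II);
\item $T=T_{\max}$ and $\tau\ge T$ (the last lines of Case-II and Case-III);
\item $\sigma=\sigma_{\max}$ and $\tau\ge T$ (the first lines of Case-II and Case-III).
\end{itemize}
All have $\tau\ge T-1$, and they satisfy the first, second and third condition of Eq.~\eqref{eq:three} respectively. Hence all are Pareto optimal, and Thm.~\ref{thm:cap} also identifies the optimal solutions absent from those lists.
\end{remark}

\section{Examples}

\subsection{An Optimal Solution with $k\sigma^2T\ne qK$}

Remark~\ref{rem:converse} can be checked without Thm.~\ref{thm:main}. Let $k=K$ and $T_{\max}=3$, and take $T=2$, $\sigma^2=2/5$ and $q=1$. Then $k\sigma^2T=\frac45qK$, $f_1=9/10$ and $f_2^2=5$. Any $x'$ with $f_2(x')^2\le5$ has $\sigma'^2/q'\ge T'/5$, and so
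\begin{equation*}
f_1(x')\ge\frac1{T'}+\frac{T'}5=\frac65,\ \frac9{10},\ \frac{14}{15}\quad\text{for } T'=1,2,3.
\end{equation*}
Thus $f_1(x')\le9/10$ forces $T'=2$ and $\sigma'^2/q'=2/5$, in which case both objectives are unchanged. The solution is therefore Pareto optimal. Under the same budget $f_2^2\le5$, the best solution of Eq.~\eqref{eq:law} has $f_1=1$.

\subsection{Parameter Design}

In the procedure of \cite{gu}, the server announces $T$ and $q$, and each client uses the noise level $\sigma_0=\sqrt{qK/(kT)}$. By Thm.~\ref{thm:main}(i) this choice is Pareto optimal. For $1<T<T_{\max}$, part (iii) shows that the optimal choices are exactly those with
\begin{equation*}
\sqrt{\frac{T}{T+1}}\le\frac{\sigma}{\sigma_0}\le\sqrt{\frac{T}{T-1}}.
\end{equation*}
At $T=100<T_{\max}$ they all lie within $0.51\%$ of $\sigma_0$. The additional solutions thus matter mainly when $T$ is small or equal to $T_{\max}$.

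\section{Conclusion and Discussion}

In the model of Gu et al., utility loss is the sum of two numbers and privacy leakage is a decreasing function of their product. One quadratic identity then decides whether a solution is dominated. It yields the relation $k\sigma^2T=qK$, its exact form for integer rounds, and the version with bounded noise.

Like the theorems of \cite{gu}, these results concern the bounds $f_1$ and $f_2$. How closely the bounds follow the loss and leakage of an actual training run is an empirical question, for which we refer to the experiments in that paper.

\end{document}
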